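\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\tcbset{colback=gray!10!white,colframe=black,boxrule=0.5pt,arc=2mm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Htop}{H_{\mathrm{top}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\midp}{mid}

\title{The Hyers--Ulam Constant of Every Banach Space\\ Is Its Jung Constant}
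\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a map from a real Banach space $E$ onto another preserves all distances up to an additive error $\eps$, and that we wish to replace it by a true isometry. \v{S}emrl proved in 1998 that the uniform distance from the map to the surjective isometries is at most $J(E)\eps$, where $J(E)$ is the Jung constant of $E$. The bound is known to be sharp for Hilbert spaces and for $c$ and $c_0$, and V\"ais\"al\"a asked in 2001 whether it is sharp for every Banach space. Our first result shows that it is. In dimension at least two it is sharp even for homeomorphisms, and every convex set of diameter at most $2\eps$ is a limit of sets of displacements $f(x)-x$ of such maps. Our second result shows that in uniformly smooth spaces of dimension at least two, the bound remains sharp for bi-Lipschitz maps with constant arbitrarily close to one. Both proofs build on the way the responder hides a set of bounded diameter in the reconstruction game of Moran and Nesterova.
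\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{Hyers--Ulam problem}, we are given a map $f$ from a real Banach space $E$ onto a real Banach space $F$ that preserves distances only approximately. Its \emph{distortion} is
\[
\dis f:=\sup_{x,y\in E}\bigl|\,\|f(x)-f(y)\|-\|x-y\|\,\bigr|,
\]
and $f$ is an \emph{$\eps$-nearisometry} if $\dis f\le\eps$. The goal is to find a surjective isometry that is uniformly as close to $f$ as possible.

Hyers and Ulam \cite{HU} raised the problem in 1945 and achieved error $10\eps$ in Hilbert spaces. For general spaces, Gevirtz \cite{Gevirtz}, building on Gruber \cite{Gruber}, achieved $5\eps$, and Omladi\v{c} and \v{S}emrl \cite{OS} achieved $2\eps$. \v{S}emrl \cite{Semrl} then replaced $2$ by the Jung constant $J(E)\in[1,2]$, and showed that this is optimal for the space $c$ of convergent sequences. Huuskonen and V\"ais\"al\"a \cite{HV} showed that it is optimal for Hilbert spaces and for $c_0$. V\"ais\"al\"a's survey \cite[\S2.3]{Survey} asks whether it is optimal for \emph{every} Banach space and records the question as open. We know of no later progress on it.

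We settle the question with an idea from learning theory. Moran and Nesterova \cite{MN} study a game in which a responder reports noisy distances to a secret point. Their responder keeps a whole set of bounded diameter consistent with all of its answers, by basing each answer only on the distance from the query to that set. A nearisometry can be viewed as a responder who answers all queries at once. It has two further duties: its answers must come from actual points of the space, and these points must be at nearly the right distances from each other. We show that both can be met at no cost in the constant. This gives two results.

\paragraph{The optimal constant (Theorem~\ref{thm:main}).}
In every real Banach space, the best constant in the Hyers--Ulam problem is the Jung constant. No smoothness, reflexivity or separability is assumed. Except on the line, restricting to homeomorphisms does not improve the constant.

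\paragraph{Small multiplicative distortion (Theorem~\ref{thm:bilip}).}
In a uniformly smooth space other than the line, the constant does not improve even if the map also preserves all distances up to a factor $1+\lambda$, however small $\lambda>0$ is.

\subsection{Problem Setup and Main Results}

All Banach spaces in this paper are real and nonzero.

\begin{tcolorbox}[title=The Hyers--Ulam Constant]
The \emph{approximation error} of a map $f\colon E\to F$ is
\[
\Err(f):=\inf_T\ \sup_{x\in E}\|f(x)-T(x)\|,
\]
where $T$ ranges over the surjective isometries $E\to F$. The \emph{Hyers--Ulam constant} of $E$ is
\[
H(E):=\sup\frac{\Err(f)}{\eps},
\]
the supremum being over all $\eps>0$, all Banach spaces $F$ and all surjective $\eps$-nearisometries $f\colon E\to F$. We write $\Htop(E)$ for the same supremum restricted to homeomorphisms.
\end{tcolorbox}

\begin{example}[Exchanging two points]\label{ex:swap}
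Let $f\colon E\to E$ exchange two points at distance $\eps$ and fix all other points. Then $\dis f\le\eps$, and the two points move by $\eps$ in opposite directions. Hence $\Err(f)=\eps$ (see Claim~\ref{cl:radius}), and $H(E)\ge1$ for every $E$.
\end{example}

\paragraph{Linear vs.\ Affine Approximation.}
One may instead normalize $f(0)=0$ and insist that $T$ be linear. The bound $2\eps$ of \cite{OS} holds in this form, and it is then attained already on the line \cite{Dilworth}. We follow \cite{Semrl,HV,Survey} in allowing all surjective isometries. The translation part of $T$ is then free, and the benefit of this freedom depends on the geometry of $E$.

\subsection{Optimal Approximation Error}

The \emph{displacement set} of a map $f\colon E\to E$ is
\[
D(f):=\{f(x)-x: x\in E\}.
\]
When $D(f)$ is bounded, approximating $f$ by an isometry amounts to enclosing $D(f)$ in a small ball.

\paragraph{The Jung Constant.}
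The \emph{Chebyshev radius} of a nonempty bounded set $S\subseteq E$ and the \emph{Jung constant} of $E$ are
\[
r(S):=\inf_{z\in E}\ \sup_{s\in S}\|s-z\|,
\qquad
J(E):=\sup\{r(S): \emptyset\ne S\subseteq E,\ \diam S\le2\}.
\]
\v{S}emrl's inequality $H(E)\le J(E)$ rests on the fact that a bounded displacement set of a surjective $\eps$-nearisometry has diameter at most $2\eps$. Our first theorem says that for convex sets, up to approximation in the Hausdorff distance $d_H$, there is no other restriction.

\begin{tcolorbox}[title=Sharp Stability via the Jung Constant]
\begin{theorem}\label{thm:main}
For every Banach space $E$,
\[
H(E)=J(E),
\]
and if $\dim E\ge2$ then also $\Htop(E)=J(E)$.

Moreover, let $\dim E\ge2$, let $\eps,\alpha>0$, and let $A\subseteq E$ be a nonempty convex set with $\diam A\le2\eps$. Then there is a homeomorphism $f$ of $E$ onto itself with
\[
\dis f\le\eps\qquad\text{and}\qquad d_H\bigl(D(f),A\bigr)\le\alpha.
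\]
If $\dim E<\infty$, then $f$ can be chosen to be a $C^\infty$ diffeomorphism.
\end{theorem}
\end{tcolorbox}

\subsection{Small Multiplicative Distortion}

The maps constructed for Theorem~\ref{thm:main} scramble a set of diameter about $\eps$, so they may change short distances by large factors. It is natural to ask whether the constant improves when this is forbidden.

\begin{definition}\label{def:bilip}
For $\lambda>0$, let $H_\lambda(E)$ be the supremum defining $H(E)$, restricted to the maps that also satisfy
\[
(1+\lambda)^{-1}\|x-y\|\le\|f(x)-f(y)\|\le(1+\lambda)\|x-y\|\qquad\text{for all }x,y\in E.
\]
\end{definition}

Clearly $H_\lambda(E)\le\Htop(E)\le H(E)$. On the line, the restriction to homeomorphisms already halves the constant.

\begin{proposition}[The real line]\label{prop:line}
We have $H(\RR)=J(\RR)=1$, and the value of $H(\RR)$ is unchanged if only continuous maps are allowed. However, $H_\lambda(\RR)=\Htop(\RR)=\frac12$ for every $\lambda>0$.
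\end{proposition}

Among uniformly smooth spaces the line is the only exception. This class contains the spaces $L_p$ with $1<p<\infty$, and every finite-dimensional space whose norm is differentiable away from the origin.

\begin{tcolorbox}[title=Sharpness for Bi-Lipschitz Maps]
\begin{theorem}\label{thm:bilip}
Let $E$ be a uniformly smooth Banach space with $\dim E\ge2$. Then $H_\lambda(E)=J(E)$ for every $\lambda>0$.
\end{theorem}
\end{tcolorbox}

\paragraph{Organization.}
Section~\ref{sec:examples} gives examples, Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related} discusses earlier work. The proofs occupy Sections~\ref{sec:notation}--\ref{sec:bilip}. Appendix~\ref{app} contains the auxiliary topological arguments and the proof of Proposition~\ref{prop:line}.

\section{Examples}\label{sec:examples}

\subsection{Values of the Hyers--Ulam Constant}

Theorem~\ref{thm:main} turns each known value of a Jung constant into a sharp stability theorem.

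\begin{example}[Lebesgue spaces]
For $1<p<\infty$, the Jung constant of $L_p[0,1]$ is $\max\{2^{1/p},2^{1-1/p}\}$ \cite{Pichugov}. Hence, for every $\lambda>0$,
\[
H(L_p[0,1])=H_\lambda(L_p[0,1])=\max\{2^{1/p},\,2^{1-1/p}\}.
\]
\end{example}

\begin{example}[The most stable spaces]
By a theorem of Davis \cite{Davis}, $J(E)=1$ if and only if $E$ is $1$-injective, that is, the range of a norm-one projection in every Banach space containing it. So the bound $H(E)\ge1$ of Example~\ref{ex:swap} is an equality exactly for the $1$-injective spaces.
\end{example}

\begin{example}[Hadamard matrices]
Dol'nikov \cite{Dolnikov} proved that $J(\ell_1^n)=2n/(n+1)$ if and only if there is a Hadamard matrix of order $n+1$. The same criterion therefore decides whether $H(\ell_1^n)=2n/(n+1)$. Further values of $J(\ell_1^n)$ are obtained in \cite{Li}.
\end{example}

\subsection{Restricted Classes of Maps}

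One might hope to prove Theorem~\ref{thm:main} as in Example~\ref{ex:swap}, by rearranging a bounded set. This cannot work when $J(E)>1$.

\begin{example}[Local modifications]\label{ex:local}
Suppose that an $\eps$-nearisometry $f\colon E\to E$ is the identity outside a bounded set. If $f(x)\ne x$, then $y=x+t(x-f(x))$ is a fixed point for large $t>0$, and
\[
\|f(x)-x\|=\|f(x)-f(y)\|-\|x-y\|\le\eps.
\]
Thus $\Err(f)\le\eps$.
\end{example}

The proof of Theorem~\ref{thm:bilip} makes essential use of smoothness, and we do not know whether that theorem holds without it.

\begin{question}
Is $H_\lambda(E)=J(E)$ for every $\lambda>0$ and every Banach space $E$ with $\dim E\ge2$?
\end{question}

\section{Technical Overview}\label{sec:overview}

This section is informal, and it ignores errors that can be made arbitrarily small.

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is \v{S}emrl's. For the lower bound, let $A$ be convex with diameter $2\eps$ and $0\in A$, and put $B=\frac12A$. We would like $f$ to send $-b$ to $b$ for every $b\in B$, since the displacements $2b$ then fill $A$. By Example~\ref{ex:local}, we must be prepared to move points arbitrarily far from $B$ as well.

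\paragraph{Hiding a Set.}
The responder of \cite{MN} uses the fact that all distances from a point $x$ to a set $S$ lie in the window $[\dist(x,S),\,\dist(x,S)+\diam S]$. We apply this twice, to $-B$ in the domain and to $B$ in the range. If
\begin{equation}\label{eq:goal1}
\dist(f(x),B)=\dist(x,-B),
\end{equation}
then the two windows coincide and have length $\eps$. The point $x$ is then consistent with \emph{every} way of mapping $-B$ into $B$. To make the points outside $-B$ consistent with each other, we require of them that
\begin{equation}\label{eq:goal2}
f(x)-x\in B.
\end{equation}
This suffices because $\diam B=\eps$.

\paragraph{Transporting Level Sets.}
The main task is to satisfy \eqref{eq:goal1} and \eqref{eq:goal2} with a homeomorphism. We deform $-B$ into $B$ through the sets $K_t=tB-(1-t)B$, and let the space flow with velocities in $B$. Convexity then gives \eqref{eq:goal2}. For \eqref{eq:goal1}, each trajectory should keep its distance to $K_t$. If $tb-(1-t)b'$ is the point of $K_t$ nearest to $x$, then the velocity $b'$ does not increase this distance, and the velocity $b$ does not decrease it.

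In a nonsmooth space we cannot expect to balance these two velocities continuously. Instead we use them alternately, on thin shells around $K_t$. A shell of the first kind cannot be crossed outwards, and a shell of the second kind cannot be crossed inwards. Every trajectory is therefore trapped near its initial level.

\paragraph{Rearranging the Hidden Set.}
Finally, we compose with homeomorphisms supported near $-B$ and near $B$, so that the displacement $2b$ occurs for a fine net of points $b\in B$. Only this step needs $\dim E\ge2$.

\subsection{Proof of Theorem~\ref{thm:bilip}}

Here we take $f(x)=x+G(x/R)$, where $G\colon E\to A$ and $R$ is large. The distortion at a distant pair $x,y$ is then the value of the norming functional of $x-y$ on the difference of the two displacements.

We hide $A$ again, now from linear measurements. We choose $G(x)$ so that the norming functional $\varphi$ of $x$ sends it to the midpoint of the interval $\varphi(A)$. This makes $x$ consistent with all points much closer to the origin, whatever their displacements in $A$. Such a choice is possible inside \emph{each} half-size copy $\frac12(a+A)$ with $a\in A$, and staying in one copy makes points of comparable norm consistent with each other. It remains to let $a$ tour the set $A$ slowly as $\log\|x\|$ grows.

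\section{Related Work}\label{sec:related}

We discuss first the problem and then the method.

\paragraph{Stability of Isometries.}
The closest results are those of \v{S}emrl \cite{Semrl} and of Huuskonen and V\"ais\"al\"a \cite{HV}. The inequality $H(E)\le J(E)$ is from \cite{Semrl}, and we repeat its short proof for completeness. The paper \cite{HV} settles Hilbert spaces, and shows that continuity does not improve the constant there. We claim no novelty for the values of $H$ and $\Htop$ in Hilbert spaces, the line included. Our contribution is the lower bound for arbitrary norms, the realization of arbitrary convex sets, and Theorem~\ref{thm:bilip}. Reversing a set of diameter $\eps$ already appears, for two points, in Dilworth's example \cite{Dilworth}. For maps that are not surjective, see \cite{SV,Survey}.

\paragraph{Hiding Sets from Approximate Measurements.}
Moran and Nesterova \cite{MN} show that in a totally bounded space, the limiting error of reconstruction from distances with additive noise $\delta$ is the supremum of the Chebyshev radii of sets of diameter at most $2\delta$. Lemma~\ref{lem:hiding} is a two-sided form of their responder strategy. Filmus, Moran and Nesterova \cite{FMN} carry that strategy over to linear queries, which is the form used in Section~\ref{sec:bilip}. The Jung constant also enters the comparison of Hausdorff and Gromov--Hausdorff distances by Adams et al.\ \cite{Adams}.

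Several of our tools are classical. Lemma~\ref{lem:selection} is the partition-of-unity selection argument of Browder \cite{Browder}. Patching local choices into a locally Lipschitz vector field follows the pseudo-gradient construction of Palais \cite{Palais}. Slow variation on a logarithmic scale is a familiar source of bi-Lipschitz maps, used for instance by Matou\v{s}kov\'a \cite{Matouskova} for almost isometries of balls.

\section{General notation and basic facts}\label{sec:notation}

We write $\dist(x,S)=\inf_{s\in S}\|x-s\|$, and $\overline S$ for the closure of $S$. For nonempty bounded sets,
\[
d_H(S,S')=\max\Bigl\{\sup_{s\in S}\dist(s,S'),\ \sup_{s'\in S'}\dist(s',S)\Bigr\},
\qquad |r(S)-r(S')|\le d_H(S,S').
\]
Sums of sets are Minkowski sums. If $B$ is convex and $s,t\ge0$, then $sB+tB=(s+t)B$. If in addition $0\in B$ and $s\le t$, then $sB\subseteq tB$.

For every map $f\colon E\to E$, the triangle inequality gives
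\begin{equation}\label{eq:disp}
\bigl|\,\|f(x)-f(y)\|-\|x-y\|\,\bigr|\le\bigl\|(f(x)-x)-(f(y)-y)\bigr\|.
\end{equation}

\begin{claim}\label{cl:radius}
If $f\colon E\to E$ and $D(f)$ is bounded, then $\Err(f)=r(D(f))$.
\end{claim}

\begin{proof}
By the Mazur--Ulam theorem, every surjective isometry $T\colon E\to E$ is affine. If $f-T$ is bounded, then so is $T-\mathrm{id}$, and hence $T(x)=x+z$ for some $z\in E$. The uniform distance from $f$ to this translation is $\sup_{s\in D(f)}\|s-z\|$. Take the infimum over $z$.
\end{proof}

The upper bounds rely on the following published result.

\begin{theorem}[Omladi\v{c} and \v{S}emrl \cite{OS}]\label{thm:OS}
If $f\colon E\to F$ is a surjective $\eps$-nearisometry between Banach spaces and $f(0)=0$, then there is a surjective linear isometry $T\colon E\to F$ with $\|f(x)-Tx\|\le2\eps$ for all $x\in E$.
\end{theorem}

The next two lemmas are standard; see Appendix~\ref{app:standard}.

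\begin{lemma}[Selections]\label{lem:selection}
Let $Z$ be a metric space and let $C\subseteq E$ be convex. For each $z\in Z$ let $V(z)\subseteq C$ be nonempty and convex, and suppose that $\{z:c\in V(z)\}$ is open for every $c\in C$. Then there is a locally Lipschitz map $v\colon Z\to C$ with $v(z)\in V(z)$ for all $z$. If $Z$ is an open subset of a finite-dimensional space, then $v$ can be chosen $C^\infty$.
\end{lemma}

\begin{lemma}[Flows]\label{lem:flow}
Let $I$ be an open interval and let $v\colon I\times E\to E$ be bounded and locally Lipschitz. Through each point of $I\times E$ passes a unique solution of $x'(t)=v(t,x(t))$, and it is defined on all of $I$. For $s,t\in I$, the map $x(s)\mapsto x(t)$ is a homeomorphism of $E$. It is a $C^\infty$ diffeomorphism if $\dim E<\infty$ and $v$ is $C^\infty$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We prove the second part of the theorem first, and then deduce the values of the constants.

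\subsection{Lower bound via hidden sets}

\begin{lemma}[Hiding a set]\label{lem:hiding}
Let $B\subseteq E$ be nonempty with $\diam B\le\beta<\infty$, and let $\eta>0$. Call a point $x$ \emph{near} if $\dist(x,-B)<2\eta$, and \emph{far} otherwise. Suppose that $f\colon E\to E$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item if $x$ is far, then $f(x)-x\in\overline B$ and $|\dist(f(x),B)-\dist(x,-B)|\le\eta$;
\item if $x$ is near, then $\dist(f(x),B)<3\eta$.
\end{enumerate}
Then $\dis f\le\beta+6\eta$.
\end{lemma}

\begin{proof}
Let $x,y\in E$. If both are far, then by (a) and \eqref{eq:disp} their distance changes by at most $\beta$. If both are near, then $\|x-y\|$ and $\|f(x)-f(y)\|$ both lie in $[0,\beta+6\eta]$.

Suppose that $x$ is far and $y$ is near, and put $d=\dist(x,-B)$. For any nonempty bounded set $S$ and any points $p,q$, the triangle inequality gives
\[
\dist(p,S)-\dist(q,S)\le\|p-q\|\le\dist(p,S)+\diam S+\dist(q,S).
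\]
Applying this to $(S,p,q)=(-B,x,y)$ and to $(S,p,q)=(B,f(x),f(y))$, we obtain
\[
\|x-y\|\in[d-2\eta,\ d+\beta+2\eta],
\qquad
\|f(x)-f(y)\|\in[d-4\eta,\ d+\beta+4\eta].
\]
These two numbers differ by at most $\beta+6\eta$.
\end{proof}

The far points are handled by the next lemma, which is proved in Section~\ref{sec:transport}.

\begin{lemma}[Transporting level sets]\label{lem:transport}
Let $B\subseteq E$ be bounded and convex with $0\in B$, and let $\eta>0$. There is a homeomorphism $\Phi$ of $E$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Phi(x)-x\in\overline B$ for all $x$;
\item $|\dist(\Phi(x),B)-\dist(x,-B)|\le\eta$ for all $x$;
\item $\Phi(x)=x$ whenever $\|x\|\le\eta/20$.
\end{enumerate}
If $\dim E<\infty$, then $\Phi$ can be chosen to be a $C^\infty$ diffeomorphism.
\end{lemma}

The near points are handled by the following lemma, which is proved in Appendix~\ref{app:moving}.

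\begin{lemma}[Moving a net]\label{lem:moving}
Let $\dim E\ge2$, let $B\subseteq E$ be bounded and convex with $0\in B$, and let $\gamma>0$. Put $W_\pm=\{x:\dist(x,\pm B)<\gamma\}$. There are a family of pairs $(b_i,w_i)\in B\times E$ and homeomorphisms $\Psi_+,\Psi_-$ of $E$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\|w_i\|<\gamma$ for all $i$, and every point of $B$ is within $\gamma$ of some $b_i$;
\item $\Psi_\pm$ is the identity outside $W_\pm$, and so maps $W_\pm$ onto itself;
\item $\Psi_\pm(w_i)=w_i\pm b_i$ for all $i$.
\end{enumerate}
If $\dim E<\infty$, then $\Psi_\pm$ can be chosen to be $C^\infty$ diffeomorphisms.
\end{lemma}

\begin{theorem*}[Theorem~\ref{thm:main}, second part]
Let $\dim E\ge2$, let $\eps,\alpha>0$, and let $A\subseteq E$ be nonempty and convex with $\diam A\le2\eps$. Some homeomorphism $f$ of $E$, a $C^\infty$ diffeomorphism if $\dim E<\infty$, satisfies $\dis f\le\eps$ and $d_H(D(f),A)\le\alpha$.
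\end{theorem*}

\begin{proof}
Adding a constant to $f$ translates $D(f)$ and preserves $\dis f$, so we may assume that $0\in A$. Choose $0<\eta<\min\{\eps/6,\alpha/17\}$ and put
\[
\theta=1-\frac{6\eta}{\eps},\qquad B=\frac\theta2A,\qquad\gamma=\frac\eta{20}.
\]
Then $B$ is convex, $0\in B$, and $\diam B\le\eps-6\eta$. Take $\Phi$ from Lemma~\ref{lem:transport} and $b_i,w_i,\Psi_\pm$ from Lemma~\ref{lem:moving}, and define
\[
f:=\Psi_+\circ\Phi\circ\Psi_-^{-1}.
\]
This is a homeomorphism, and a $C^\infty$ diffeomorphism in finite dimension.

\medskip\noindent\textbf{The distortion.}
We check the hypotheses of Lemma~\ref{lem:hiding}. Let $x$ be far. Then $x\notin W_-$. Also $\dist(\Phi(x),B)\ge\eta>\gamma$, so $\Phi(x)\notin W_+$. Hence $f(x)=\Phi(x)$, and (a) holds.

Let $x$ be near. The point $x_1=\Psi_-^{-1}(x)$ equals $x$ or lies in $W_-$, so it is near too. Hence $\dist(\Phi(x_1),B)<3\eta$. The point $f(x)$ equals $\Phi(x_1)$ or lies in $W_+$, so (b) holds. We conclude that $\dis f\le(\eps-6\eta)+6\eta=\eps$.

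\medskip\noindent\textbf{The displacement set.}
The displacement of a far point lies in $\overline B\subseteq\overline{2B}$. By (b), the displacement of a near point is within $5\eta$ of $B+B=2B$. In the other direction, $\Phi$ fixes each $w_i$, so
\[
f(w_i-b_i)=w_i+b_i .
\]
Thus $2b_i\in D(f)$, and every point of $2B$ is within $2\gamma$ of $D(f)$. Therefore $d_H(D(f),2B)\le5\eta$. Finally, $2B=\theta A$, and all points of $A$ have norm at most $2\eps$. So $d_H(2B,A)\le2\eps(1-\theta)=12\eta$, and $d_H(D(f),A)\le17\eta<\alpha$.
\end{proof}

\subsection{Upper bound and conclusion}

\begin{theorem*}[Theorem~\ref{thm:main}, first part]
Every Banach space satisfies $H(E)=J(E)$. If $\dim E\ge2$, then $\Htop(E)=J(E)$.
\end{theorem*}

\begin{proof}
\emph{Upper bound} (\v{S}emrl \cite{Semrl}). Let $f\colon E\to F$ be a surjective $\eps$-nearisometry. For $y\in E$, Theorem~\ref{thm:OS} applied to $f(y+\cdot)-f(y)$ gives a surjective linear isometry $T_y$ with
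\[
\|f(x)-f(y)-T_y(x-y)\|\le2\eps\qquad\text{for all }x.
\]
Each $f-T_y$ is bounded, so all the linear maps $T_y$ equal one map $T$. Hence $S=D(T^{-1}\circ f)$ has diameter at most $2\eps$. By Claim~\ref{cl:radius},
\[
\Err(f)=\Err(T^{-1}\circ f)=r(S)\le J(E)\eps.
\]

\emph{Lower bound.} If $\dim E=1$, then $J(E)=1$ and Example~\ref{ex:swap} applies. Let $\dim E\ge2$, and let $S$ be nonempty with $\diam S\le2$. Its convex hull $A$ has the same diameter. For every $\alpha>0$, the second part with $\eps=1$ gives a homeomorphism $f$ with $\dis f\le1$ and
\[
\Err(f)=r(D(f))\ge r(A)-\alpha\ge r(S)-\alpha.
\]
Hence $J(E)\le\Htop(E)\le H(E)$.
\end{proof}

\section{Transporting level sets}\label{sec:transport}

This section proves Lemma~\ref{lem:transport}. Put $\beta=\diam B$ and $\gamma=\eta/20$. Since $0\in B$, every $b\in B$ has $\|b\|\le\beta$. For $t\in[0,1]$ and $x\in E$ define
\[
K_t:=tB-(1-t)B,\qquad\rho(t,x):=\dist(x,K_t).
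\]
Then $K_0=-B$, $K_1=B$, and
\begin{equation}\label{eq:rho}
0\le\rho(t,x)\le\|x\|,\qquad|\rho(t,x)-\rho(s,y)|\le2\beta|t-s|+\|x-y\|.
\end{equation}
For $\mu\in[0,1]$ we have $\mu K_s+(1-\mu)K_t=K_{\mu s+(1-\mu)t}$. It follows that $\rho$ is jointly convex on $[0,1]\times E$.

Let $Z=(0,1)\times E$. For $z\in Z$ and $w\in\RR\times E$, convexity gives the one-sided derivative
\[
\rho'(z;w):=\lim_{h\downarrow0}\frac{\rho(z+hw)-\rho(z)}h
=\inf_{\substack{h>0\\ z+hw\in Z}}\frac{\rho(z+hw)-\rho(z)}h .
\]
The first formula shows that $\rho'(z;w)$ is convex in $w$. The second shows that $\{z\in Z:\rho'(z;w)<\gamma\}$ is open for each fixed $w$. Define
\[
V^-(z):=\{b\in B:\rho'(z;(1,b))<\gamma\},
\qquad
V^+(z):=\{b\in B:\rho'(z;-(1,b))<\gamma\}.
\]
A velocity in $V^-(z)$ lets $\rho$ increase only slowly, and a velocity in $V^+(z)$ lets it decrease only slowly.

\begin{lemma}[Two extreme velocities]\label{lem:velocities}
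For every $z\in Z$, the sets $V^-(z)$ and $V^+(z)$ are convex and nonempty.
\end{lemma}

\begin{proof}
Convexity follows from that of $\rho'(z;\cdot)$. Write $z=(t,x)$, fix $0<h<\min\{t,1-t\}$, and choose $b,b'\in B$ such that $e:=x-tb+(1-t)b'$ satisfies $\|e\|<\rho(z)+\gamma h$. Since $tB\subseteq(t+h)B$ and $(1-t)B\subseteq(1-t+h)B$, we have
\begin{align*}
x+hb'-e&=tb-(1-t-h)b'\in K_{t+h},\\
x-hb-e&=(t-h)b-(1-t)b'\in K_{t-h}.
\end{align*}
So $\rho(t+h,x+hb')$ and $\rho(t-h,x-hb)$ are both at most $\|e\|<\rho(z)+\gamma h$. Hence $b'\in V^-(z)$ and $b\in V^+(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
\textbf{Step I: the vector field.}
Consider the disjoint closed sets
\[
I^-:=\bigcup_{k=0}^\infty\bigl[(8k+2)\gamma,(8k+4)\gamma\bigr],
\qquad
I^+:=\bigcup_{k=0}^\infty\bigl[(8k+6)\gamma,(8k+8)\gamma\bigr].
\]
Every closed interval of length $10\gamma$ in $[0,\infty)$ contains a component of $I^-$ and a component of $I^+$. For $z\in Z$ put
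\[
V(z):=\begin{cases}
V^-(z)&\text{if }\rho(z)\in I^-,\\
V^+(z)&\text{if }\rho(z)\in I^+,\\
B&\text{otherwise.}
\end{cases}
\]
These sets are nonempty and convex by Lemma~\ref{lem:velocities}. For $b\in B$, the set $\{z:b\in V(z)\}$ is the intersection, over the two signs, of the open sets
\[
\{z:\rho(z)\notin I^\pm\}\cup\{z:b\in V^\pm(z)\}.
\]
Lemma~\ref{lem:selection} therefore gives a locally Lipschitz selection $v_0$ of $V$.

Let $\chi\colon E\to[0,1]$ be a Lipschitz function with $\chi(x)=0$ for $\|x\|\le\gamma$ and $\chi(x)=1$ for $\|x\|\ge2\gamma$. If $\dim E<\infty$, choose $v_0$ and $\chi$ to be $C^\infty$. Set $v(t,x)=\chi(x)v_0(t,x)$. This field is locally Lipschitz, and it takes values in $B$ because $B$ is convex and contains $0$. If $\rho(t,x)\in I^-\cup I^+$, then $\|x\|\ge2\gamma$ by \eqref{eq:rho}, so $\chi(x)=1$. Thus
\begin{equation}\label{eq:shell}
\rho(z)\in I^\pm\quad\Longrightarrow\quad v(z)\in V^\pm(z).
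\end{equation}

\medskip\noindent\textbf{Step II: the homeomorphism.}
Choose $\tau\in(0,\frac12)$ with $4\beta\tau\le\eta/2$. Let $\Phi$ be the map $x(\tau)\mapsto x(1-\tau)$ along the solutions of $x'(t)=v(t,x(t))$. By Lemma~\ref{lem:flow} it is a homeomorphism, and a $C^\infty$ diffeomorphism in finite dimension. Points of norm at most $\gamma$ do not move, which is (iii). Property (i) holds because
\[
x(1-\tau)-x(\tau)=\int_\tau^{1-\tau}v(t,x(t))\,dt\in(1-2\tau)\overline B\subseteq\overline B .
\]

\medskip\noindent\textbf{Step III: the shells trap every trajectory.}
Fix a solution $x(t)$, and put $z_t=(t,x(t))$ and $u(t)=\rho(z_t)$. The function $u$ is Lipschitz. We have $z_{t\pm h}=z_t\pm h(1,v(z_t))+o(h)$, and $\rho$ is Lipschitz. So wherever $u$ is differentiable,
\[
u'(t)=\rho'\bigl(z_t;(1,v(z_t))\bigr)=-\rho'\bigl(z_t;-(1,v(z_t))\bigr).
\]
By \eqref{eq:shell}, for almost every $t$,
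\[
u(t)\in I^-\ \Longrightarrow\ u'(t)<\gamma,
\qquad\qquad
u(t)\in I^+\ \Longrightarrow\ u'(t)>-\gamma.
\]

Suppose that $u(1-\tau)\ge u(\tau)+10\gamma$. Then $[u(\tau),u(1-\tau)]$ contains a component $[\ell,\ell+2\gamma]$ of $I^-$. Let $t_2$ be the first time in $[\tau,1-\tau]$ at which $u=\ell+2\gamma$, and let $t_1$ be the last time in $[\tau,t_2]$ at which $u=\ell$. On $[t_1,t_2]$ the function $u$ stays in $I^-$, so
\[
2\gamma=\int_{t_1}^{t_2}u'(t)\,dt\le\gamma,
\]
a contradiction. In the same way, if $u(1-\tau)\le u(\tau)-10\gamma$, then $u$ crosses a component of $I^+$ downwards, which gives $-2\gamma\ge-\gamma$. Hence $|u(1-\tau)-u(\tau)|<10\gamma=\eta/2$.

Finally, write $x=x(\tau)$. By \eqref{eq:rho}, $\dist(x,-B)=\rho(0,x)$ is within $2\beta\tau$ of $u(\tau)$, and $\dist(\Phi(x),B)=\rho(1,\Phi(x))$ is within $2\beta\tau$ of $u(1-\tau)$. The two distances thus differ by at most $\eta/2+4\beta\tau\le\eta$, which is (ii).
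\end{proof}

\section{Proof of Theorem~\ref{thm:bilip}}\label{sec:bilip}

\begin{theorem*}[Theorem~\ref{thm:bilip} restated]
If $E$ is uniformly smooth and $\dim E\ge2$, then $H_\lambda(E)=J(E)$ for every $\lambda>0$.
\end{theorem*}

We already know that $H_\lambda(E)\le H(E)\le J(E)$. Fix $0<c<J(E)$ and $0<\eta\le\frac12$. It suffices to prove that
\begin{equation}\label{eq:target}
H_\lambda(E)\ge\frac{c-\eta}{1+8\eta}.
\end{equation}

We use the following standard properties of a uniformly smooth space \cite[\S5.5]{Megginson}. The space is reflexive. Each $x\ne0$ has a unique \emph{norming functional} $j_x\in E^*$, with $\|j_x\|=1$ and $j_x(x)=\|x\|$. The map $x\mapsto j_x$ is uniformly continuous on the unit sphere.

By uniqueness, $j_{-x}=-j_x$ and $j_{tx}=j_x$ for $t>0$. Consequently there is $M\ge2$ such that, whenever $x\ne0$ and $\|w\|\le\|x\|/M$,
\begin{equation}\label{eq:smooth}
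\|j_{x+w}-j_x\|\le\eta
\qquad\text{and}\qquad
\bigl|\,\|x+w\|-\|x\|-j_x(w)\bigr|\le\eta\|w\|.
\end{equation}
The second inequality follows from the first, because $j_x(w)\le\|x+w\|-\|x\|\le j_{x+w}(w)$.

Choose $S\subseteq E$ with $\diam S\le2$ and $r(S)>c$. The closed balls of radius $c$ centered in $S$ have empty intersection. They are weakly compact, so finitely many of them already have empty intersection. Their centers $a_1,\dots,a_m$ satisfy $r(\{a_1,\dots,a_m\})\ge c$. Let $A$ be the convex hull of these centers, so that $\diam A\le2$, and let $Y$ be their linear span.

\subsection{Answering inside a half-size copy}

Let $P$ be the closed unit ball of the finite-dimensional space $Y^*$. We regard each $j_x$ as an element of $P$ by restriction. For $\varphi\in P$ put
\[
\midp(\varphi):=\tfrac12\Bigl(\max_A\varphi+\min_A\varphi\Bigr).
\]
This function is continuous and odd. Since $\diam A\le2$,
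\begin{equation}\label{eq:mid}
|\varphi(a)-\midp(\varphi)|\le1\qquad\text{for all }a\in A,\ \varphi\in P.
\end{equation}

\begin{lemma}\label{lem:answer}
There is a uniformly continuous map $\Gamma\colon A\times P\to A$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma(a,\varphi)\in\frac12(a+A)$;
\item $|\varphi(\Gamma(a,\varphi))-\midp(\varphi)|<\eta$;
\item $\Gamma(a,\varphi)=a$ whenever $\varphi(a)=\midp(\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the convex sets
\[
V(a,\varphi)=\bigl\{q\in A:\ \bigl|\varphi\bigl(\tfrac12(a+q)\bigr)-\midp(\varphi)\bigr|<\eta\bigr\}.
\]
The interval $\varphi(A)$ is symmetric about $\midp(\varphi)$, so it contains $2\midp(\varphi)-\varphi(a)$. Hence $V(a,\varphi)$ is nonempty. For fixed $q$, the defining condition is open in $(a,\varphi)$. Lemma~\ref{lem:selection} gives a continuous selection $q=q(a,\varphi)$. Put
\[
s=\min\Bigl\{1,\frac{|\varphi(a)-\midp(\varphi)|}\eta\Bigr\},
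\qquad
\Gamma(a,\varphi)=(1-s)\,a+s\,\frac{a+q}2 .
\]
This map is continuous on a compact set, hence uniformly continuous. Both $a$ and $\frac12(a+q)$ lie in the convex set $\frac12(a+A)\subseteq A$, which gives (i). If $s=1$, then (ii) holds by the choice of $q$. If $s<1$, then $\varphi$ sends both $a$ and $\frac12(a+q)$ to within less than $\eta$ of $\midp(\varphi)$, and (ii) follows by convexity. In the situation of (iii) we have $s=0$.
\end{proof}

\subsection{Moving the copy from scale to scale}

Let $p\colon[0,\infty)\to A$ be a polygonal path that starts at $a_1$, visits $a_2,\dots,a_m$ at speed $\eta/\log M$, and then stays at $a_m$. Put $a(t)=p(\log\max\{1,t\})$ for $t\ge0$. The map $a(\cdot)$ is Lipschitz and equals $a_1$ on $[0,1]$. For each $i$ there is $t_i\ge1$ with $a(t_i)=a_i$. Moreover,
\begin{equation}\label{eq:slow}
\|a(t)-a(s)\|\le\eta\qquad\text{whenever }t/M\le s\le t.
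\end{equation}
Define $G\colon E\to A$ by $G(0)=a_1$ and
\[
G(x):=\begin{cases}
(1-\|x\|)\,a_1+\|x\|\,\Gamma(a_1,j_x)&\text{if }0<\|x\|\le1,\\
\Gamma\bigl(a(\|x\|),j_x\bigr)&\text{if }\|x\|\ge1.
\end{cases}
\]

\begin{lemma}\label{lem:field}
The map $G$ is uniformly continuous, its range contains $a_1,\dots,a_m$, and
\[
\bigl|j_{x-y}\bigl(G(x)-G(y)\bigr)\bigr|\le1+3\eta\qquad\text{for all }x\ne y.
\]
\end{lemma}

\begin{proof}
For each $s>0$, the maps $x\mapsto j_x$ and hence $G$ are uniformly continuous on $\{\|x\|\ge s\}$. Also $\|G(x)-a_1\|\le2\|x\|$ for $\|x\|\le1$. So $G$ is uniformly continuous on $E$.

Since $\dim E\ge2$, the unit sphere is connected. The continuous odd function $u\mapsto j_u(a_i)-\midp(j_u)$ therefore vanishes at some unit vector $u_i$. By Lemma~\ref{lem:answer}(iii), $G(t_iu_i)=a_i$.

The inequality is symmetric in $x$ and $y$, so assume that $\|y\|\le\|x\|$.

\textbf{Case 1:} $\|x\|\le1$ or $\|y\|\ge\|x\|/M$. Then $\|a(\|x\|)-a(\|y\|)\|\le\eta$, either because both values equal $a_1$ or by \eqref{eq:slow}. By Lemma~\ref{lem:answer}(i) and convexity, $G(z)\in\frac12(a(\|z\|)+A)$ for every $z\in E$. Hence
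\[
\|G(x)-G(y)\|\le\tfrac12(\eta+\diam A)\le1+\eta/2.
\]

\textbf{Case 2:} $\|x\|>1$ and $\|y\|<\|x\|/M$. By Lemma~\ref{lem:answer}(ii) and \eqref{eq:mid},
\[
\bigl|j_x(G(x)-G(y))\bigr|\le\bigl|j_x(G(x))-\midp(j_x)\bigr|+\bigl|\midp(j_x)-j_x(G(y))\bigr|\le\eta+1.
\]
By \eqref{eq:smooth}, $\|j_{x-y}-j_x\|\le\eta$. Since $\|G(x)-G(y)\|\le2$, replacing $j_x$ by $j_{x-y}$ adds at most $2\eta$.
\end{proof}

\subsection{Rescaling}

A bounded uniformly continuous function $h\colon E\to\RR$ is the uniform limit, as $n\to\infty$, of the Lipschitz functions $x\mapsto\inf_y\,(h(y)+n\|x-y\|)$. Apply this to the coordinates of $G$ in a basis of $Y$. We obtain $L>0$ and an $L$-Lipschitz map $\widetilde G\colon E\to Y$ with $\sup_x\|\widetilde G(x)-G(x)\|\le\eta$. Define
\[
f(x):=x+\widetilde G(x/R),\qquad\text{where } R=L\cdot\max\Bigl\{3M,\frac{1+\lambda}\lambda\Bigr\}.
\]
The map $f-\mathrm{id}$ has Lipschitz constant at most $\lambda/(1+\lambda)<1$. So $f$ satisfies the inequalities of Definition~\ref{def:bilip}, and it is surjective by Banach's fixed point theorem.

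To bound the distortion, fix $x\ne y$ and put $w=\widetilde G(x/R)-\widetilde G(y/R)$, so that $f(x)-f(y)=x-y+w$. If $\|x-y\|\le3M$, then $\|w\|\le3ML/R\le1$, and the distance changes by at most $1$. Otherwise $\|w\|\le2+2\eta\le3\le\|x-y\|/M$. Since $j_{x-y}=j_{x/R-y/R}$, Lemma~\ref{lem:field} gives $|j_{x-y}(w)|\le1+5\eta$. Then \eqref{eq:smooth} yields
\[
\bigl|\,\|x-y+w\|-\|x-y\|\,\bigr|\le|j_{x-y}(w)|+\eta\|w\|\le1+8\eta.
\]
Thus $\dis f\le1+8\eta$.

The set $D(f)=\widetilde G(E)$ is bounded and contains a point within $\eta$ of each $a_i$. By Claim~\ref{cl:radius}, $\Err(f)=r(D(f))\ge c-\eta$. This proves \eqref{eq:target}. Letting $\eta\to0$ and $c\to J(E)$ proves the theorem.\qed

\appendix

\section{Technical Results}\label{app}

\subsection{Selections and flows}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
The open sets $O_c=\{z:c\in V(z)\}$, $c\in C$, cover $Z$. Metric spaces are paracompact, so there is a locally finite open cover $(N_i)$ with $N_i\subseteq O_{c_i}$ for suitable $c_i\in C$. Put $\psi_i(z)=\min\{1,\dist(z,Z\setminus N_i)\}$, with $\psi_i=1$ if $N_i=Z$, and let
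\[
v(z)=\frac{\sum_i\psi_i(z)\,c_i}{\sum_i\psi_i(z)}.
\]
This map is locally Lipschitz. If $\psi_i(z)>0$ then $c_i\in V(z)$, so $v(z)\in V(z)$ by convexity. When $Z$ is open in a finite-dimensional space, use a $C^\infty$ partition of unity subordinate to $(N_i)$ instead.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Local existence and uniqueness are given by the Picard--Lindel\"of theorem. Since $v$ is bounded, every solution is Lipschitz. If a maximal interval of existence had an endpoint inside $I$, the solution would have a limit there, by completeness of $E$, and could be continued. So solutions are defined on all of $I$.

The graph of a solution over a compact interval is compact, so $v$ is Lipschitz on a neighborhood of it. Gr\"onwall's inequality then shows that $x(s)\mapsto x(t)$ is continuous. Its inverse is $x(t)\mapsto x(s)$, which is continuous for the same reason. The last assertion is the smooth dependence of solutions on initial conditions.
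\end{proof}

\subsection{Moving a net}\label{app:moving}

\begin{proof}[Proof of Lemma~\ref{lem:moving}]
\textbf{Case $\dim E<\infty$.}
Let $b_1,\dots,b_m$ be a finite $\gamma$-net of $B$. Choose $w_1,\dots,w_m$ of norm less than $\gamma$ one after another, so that $w_i$ differs from the finitely many points $w_k$ and $w_k\pm(b_k-b_i)$ with $k<i$. For each sign, $(w_i)$ and $(w_i\pm b_i)$ are then $m$-tuples of distinct points of the open convex set $W_\pm$.

On a connected smooth manifold of dimension at least two, the compactly supported $C^\infty$ diffeomorphisms act transitively on ordered $m$-tuples of distinct points \cite{MV}. Take such a diffeomorphism of $W_\pm$ that sends each $w_i$ to $w_i\pm b_i$, and extend it to $E$ by the identity.

\medskip\noindent\textbf{Case $\dim E=\infty$.}
Let $\kappa$ be the least cardinality of a dense subset of $E$, viewed as an initial ordinal. Let $(b_i)_{i<\kappa}$ be a dense family in $B$, with repetitions allowed. We choose the points $w_i$ by transfinite recursion. At stage $i$, let $Y_i$ be the closed linear span of
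\[
\{b_k:k\le i\}\cup\{w_k:k<i\}.
\]
If $i$ is finite, then $Y_i$ is finite-dimensional. If $i$ is infinite, then $Y_i$ has a dense subset of cardinality at most $|i|<\kappa$. In both cases $Y_i\ne E$. By Riesz's lemma there is $w_i$ with $\|w_i\|=\gamma/2$ and $\dist(w_i,Y_i)\ge\gamma/4$. This gives (i).

Fix a sign, and let $S_i$ be the segment from $w_i$ to $w_i\pm b_i$. For $k<i$ we have $S_k\subseteq Y_i$ and $S_i\subseteq w_i+Y_i$. So the segments are at mutual distance at least $\gamma/4$. Define
\[
\chi_i(x)=\max\Bigl\{0,\ 1-\frac{12}\gamma\dist(x,S_i)\Bigr\},
\qquad
X(x)=\pm\sum_{i<\kappa}\chi_i(x)\,b_i .
\]
The supports of the $\chi_i$ are at mutual distance at least $\gamma/12$, so $X$ is well defined, bounded and locally Lipschitz. Let $\Psi_\pm$ be the time-one map of $x'=X(x)$. It is a homeomorphism by Lemma~\ref{lem:flow}.

Since $tb_i\in B$ for $t\in[0,1]$, the support of $\chi_i$ lies within $\gamma/2+\gamma/12<\gamma$ of $\pm B$. Hence $X$ vanishes outside $W_\pm$, which gives (ii). Finally, $X=\pm b_i$ on $S_i$, so $t\mapsto w_i\pm tb_i$ solves the equation on $[0,1]$. This gives (iii).
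\end{proof}

\subsection{The real line}\label{app:line}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
A subset of $\RR$ of diameter at most $2$ lies in an interval of length $2$. So $J(\RR)=1$, and $H(\RR)=1$ by Theorem~\ref{thm:main}.

For a continuous example, let $Q=[-\eps/2,\eps/2]$ and $0<s<\eps/2$. Let $f$ be the continuous map that is the identity outside $Q$, equals $-x$ on $[-s,s]$, and is affine on the two remaining intervals. It maps $Q$ onto $Q$. For two points of $Q$, the distances before and after applying $f$ both lie in $[0,\eps]$. In any other pair, one point is fixed and the other moves by at most $\eps$. Hence $\dis f\le\eps$. Since $\pm2s\in D(f)$, Claim~\ref{cl:radius} gives $\Err(f)\ge2s$, which tends to $\eps$ as $s\to\eps/2$.

Now let $f\colon\RR\to F$ be a homeomorphism with $\dis f\le\eps$. By Theorem~\ref{thm:OS}, $F$ is isometric to $\RR$. After composing with an isometry, we may assume that $F=\RR$ and that $f$ is increasing. Then \eqref{eq:disp} is an equality, so $\diam D(f)\le\eps$ and $\Err(f)\le\eps/2$. Thus $\Htop(\RR)\le\frac12$.

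Conversely, $f(x)=x+\min\{\eps,\max\{0,\lambda x\}\}$ is a surjection with slopes $1$ and $1+\lambda$, and $D(f)=[0,\eps]$. So $\dis f\le\eps$ and $\Err(f)=\eps/2$. Hence $\frac12\le H_\lambda(\RR)\le\Htop(\RR)$.
\end{proof}

\end{document}
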